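# A Short Self-Contained Proof that the Knuth-Yao Speedup Follows from Total Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the interval recurrence of Knuth and Yao, with a cost function that satisfies the quadrangle inequality and is monotone under inclusion. Bein, Golin, Larmore, and Zhang showed that its table consists, in three different ways, of the row-minima of totally monotone matrices. With constant-time arithmetic and access to the costs, this gives the Knuth-Yao speedup, an $O(n^2)$ solution by SMAWK, and $O(n)$ worst-case time for adding an item at either end. Their proof makes a separate calculation for each decomposition and imports Yao's lemma, SMAWK, and LARSCH.

We give a short proof of these results from first principles. One inequality yields Yao's lemma and all three decompositions. One three-step search procedure, a condensed form of LARSCH, yields both the static and the online bounds.

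Additional Key Words and Phrases: Dynamic programming, submodularity, totally monotone matrix, online computation

## 1. Introduction

### 1.1. History

An optimal binary search tree is built by choosing a root and placing an optimal tree on each side of it. Let $p_l$ be the weight of key $l$, and let $q_l$ be the weight of the gap after it, with $q_0$ for the gap before the first key. The cost $B_{i,j}$ of the best tree on keys $i+1,\dots,j$ then satisfies

$$
B_{i,i}=0,\qquad B_{i,j}=w(i,j)+\min_{i<t\le j}\,(B_{i,t-1}+B_{t,j})\quad(0\le i<j\le n), \tag{1}
$$

where $w(i,j)=\sum_{l=i+1}^{j}p_l+\sum_{l=i}^{j}q_l$. Direct evaluation takes cubic time. Knuth [1971] reduced this to $O(n^2)$ by showing that the best root moves monotonically with $i$ and $j$. Yao [1980] extended the speedup to every $w$ that satisfies the quadrangle inequality and is monotone under inclusion. Her main lemma says that $B$ then inherits the quadrangle inequality.

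Bein et al. [2009] explained the speedup in terms of totally monotone matrices. Starting from Yao's lemma, they verify the Monge inequality for three families of matrices. They search one family with the SMAWK algorithm [Aggarwal et al. 1987]. They search the other two with the LARSCH algorithm [Larmore and Schieber 1991], which gives their online result.

They also note that an online algorithm can be extracted from Aggarwal and Park [1988], who combine a three-dimensional array with the algorithm of Wilber [1988]. The algorithms of Klawe [1989] and of Galil and Park [1990] could replace Wilber's. All three add an outer procedure around SMAWK.

Our proof consists of three lemmas and has fewer parts than either route.

- Yao's two cases, each with two symmetric subcases, become a one-line base case and a single inductive step.
- The inequality in that step also gives total monotonicity along every increasing chain of intervals. The three decompositions are three such chains.
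- One search procedure, with the same parts as SMAWK alone, solves both the static and the online problem.

The gain comes from combining known techniques so that each is used once. The array $F$ below is that of Aggarwal and Park. Taking coordinatewise minima and maxima of two minimizers is the argument of Topkis [1978], and related three-variable inequalities appear in Borchers and Gupta [1994]. The reduction to adjacent indices is standard [Burkard et al. 1996], and its use in Yao's induction is programming-contest folklore. In the search procedure, the stack and the interpolation come from SMAWK, while running the recursion one row ahead is due to Larmore and Schieber. Compact implementations of their algorithm also circulate in contest libraries, such as that of noshi91.

### 1.2. Definitions

*Definition 1.* A real function $f$ on $P=\{(i,j):0\le i\le j\le n\}$ satisfies the *quadrangle inequality* (QI) if

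$$
f(i,j)+f(i',j')\le f(i',j)+f(i,j')\qquad(i\le i'\le j\le j').
$$

It is *monotone under inclusion* if $f(i',j)\le f(i,j')$ for the same indices.

Write $x\wedge y$ and $x\vee y$ for the coordinatewise minimum and maximum of two points. Both $P$ and $T=\{(i,t,j):0\le i<t\le j\le n\}$ are closed under these operations.

*Definition 2.* A real function $f$ on $P$ or on $T$ is *submodular* if, for all $x,y$ in its domain,

$$
f(x\wedge y)+f(x\vee y)\le f(x)+f(y). \tag{2}
$$

On $P$, this is exactly the QI. Comparable points give equality in (2), and incomparable points have the form $(i',j)$ and $(i,j')$ with $i<i'\le j<j'$.

*Definition 3.* Let $s<t$ be columns of a matrix $M$. Column $t$ *beats* column $s$ in row $k$ if $M_{k,t}\le M_{k,s}$. The matrix is *totally monotone* if, whenever $t$ beats $s$ in one row, it does so in every later row.

Thus the rightmost minimum of a row beats every column to its left and is beaten by no column to its right.

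Throughout, arithmetic operations, comparisons, and evaluations of $w$ take constant time.

### 1.3. Mathematical Framework

For $(i,t,j)\in T$, put

$$
F(i,t,j)=w(i,j)+B_{i,t-1}+B_{t,j}. \tag{3}
$$

Then $B_{i,j}=\min_t F(i,t,j)$ for $i<j$. Let $K(i,j)$ be the largest minimizing $t$.

*Definition 4.* A *chain* is a sequence of pairs $(i,j)\in P$, each with $i<j$, along which neither coordinate decreases. Its *matrix* has one row for each pair and has columns $t=0,\dots,n$. The entry in row $(i,j)$ and column $t$ is

$$
\begin{cases}
\infty, & t\le i,\\
F(i,t,j), & i<t\le j,\\
\infty_t, & t>j,
\end{cases}
$$

where $\infty<\infty_1<\infty_2<\cdots$ are symbols larger than every real number.

Row $(i,j)$ has minimum $B_{i,j}$, and its rightmost minimum is in column $K(i,j)$. Apart from rows and columns with no finite entry, the matrices of Bein et al. are those of the following chains.

| Matrix | Chain | Row-minima |
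|---|---|---|
| $D^d$, $1\le d\le n$ | $(0,d),(1,d+1),\dots,(n-d,n)$ | diagonal $d$ of $B$ |
| $R^j$, $1\le j\le n$ | $(0,j),(1,j),\dots,(j-1,j)$ | column $j$ of $B$ |
| $L^i$, $0\le i<n$ | $(i,i+1),(i,i+2),\dots,(i,n)$ | row $i$ of $B$ |

*Note:* Bein et al. write $\infty$ for every missing entry. Our subscripts only break ties among those entries. Some such rule is needed: without it, columns 2 and 3 of the first two rows of $D^1$ violate Definition 3.

**Theorem 1** [Bein et al. 2009]. *Suppose that $w$ satisfies the QI and is monotone under inclusion.*

*(a) All the matrices $D^d$, $R^j$, and $L^i$ are totally monotone.*

*(b) For $0\le i<j<n$, we have $K(i,j)\le K(i,j+1)\le K(i+1,j+1)$.*

*(c) Given the row-minima of $D^1,\dots,D^{d-1}$, any entry of $D^d$ can be evaluated in $O(1)$ time, and all row-minima of $D^d$ can be found in $O(n)$ time. Hence $B$ can be computed in $O(n^2)$ time.*

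Part (b) gives the Knuth-Yao speedup. For $d\ge2$, it restricts the search for $B_{i,i+d}$ to $K(i,i+d-1)\le t\le K(i+1,i+d)$. The lengths of these ranges telescope to $O(n)$ on each diagonal.

SMAWK finds the row-minima of a totally monotone $m\times N$ matrix in $O(m+N)$ time, given constant-time access to its entries. Parts (a) and (c) therefore show that SMAWK applies directly to each $D^d$. Our proofs do not depend on SMAWK.

### 1.4. Online Algorithms

In the online problem, the range of indices grows by one at a time, at either end. The new values of $w$ arrive with the new index, and the enlarged $w$ must still satisfy both hypotheses. An insertion on the left asks for a new row of $B$. An insertion on the right asks for a new column.

**Theorem 2** [Bein et al. 2009]. *Suppose that $w$ satisfies the QI and is monotone under inclusion. Given the rows of $B$ after row $i$, the row-minima of $L^i$ can be found in $O(n-i)$ time. Given the columns of $B$ before column $j$, the row-minima of $R^j$ can be found in $O(j)$ time. Consequently, left and right insertions that preserve the hypotheses take $O(n)$ worst-case time each, in any order, where $n$ is the current size.*

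## 2. The Three Decompositions

In Lemmas 1 and 2, $w$ satisfies the QI and is monotone under inclusion.

**Lemma 1.** *Both $B$ and $F$ are submodular.*

*Proof.* The maps that send $(i,t,j)$ to $(i,j)$, to $(i,t-1)$, and to $(t,j)$ take $T$ into $P$ and commute with $\wedge$ and $\vee$. By (3), each instance of (2) for $F$ is therefore the sum of one instance for $w$ and two instances for $B$. So it suffices to prove the QI for $B$.

For $0\le u<v<n$, let $\delta(u,v)=B_{u+1,v}+B_{u,v+1}-B_{u,v}-B_{u+1,v+1}$. For $i\le i'\le j\le j'$, telescoping gives

$$
B_{i',j}+B_{i,j'}-B_{i,j}-B_{i',j'}=\sum_{u=i}^{i'-1}\ \sum_{v=j}^{j'-1}\delta(u,v). \tag{4}
$$

We prove $\delta(i,j)\ge0$ by induction on $j-i$.

If $j=i+1$, put $\alpha=B_{i,i+1}=w(i,i+1)$ and $\beta=B_{i+1,i+2}=w(i+1,i+2)$. Monotonicity under inclusion gives

$$
\delta(i,i+1)=w(i,i+2)+\min(\alpha,\beta)-\alpha-\beta=w(i,i+2)-\max(\alpha,\beta)\ge0.
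$$

If $j>i+1$, take $x=(i,K(i,j+1),j+1)$ and $y=(i+1,K(i+1,j),j)$. Consider the two instances for $B$ that make up (2) for $F$ at $x,y$. The first has all its indices in $[i,j]$, and the second has all its indices in $[i+1,j+1]$. Both hold by (4) and the induction hypothesis. The outer coordinates of $x\wedge y$ are $(i,j)$, and those of $x\vee y$ are $(i+1,j+1)$. Hence

$$
B_{i,j}+B_{i+1,j+1}\le F(x\wedge y)+F(x\vee y)\le F(x)+F(y)=B_{i,j+1}+B_{i+1,j}.\qquad\square
$$

**Lemma 2.** *The matrix of every chain is totally monotone.*

*Proof.* Suppose that $t$ beats $s<t$ in row $(i,j)$, and let $(i',j')$ be a later row. Then $t\le j\le j'$, because an entry $\infty_t$ exceeds everything to its left.

If $s\le i'$, the later row has $\infty$ in column $s$ and at most $\infty$ in column $t$, as required. Otherwise $i\le i'<s<t\le j\le j'$. Lemma 1, applied to $(i,t,j)$ and $(i',s,j')$, gives

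$$
F(i',t,j')-F(i',s,j')\le F(i,t,j)-F(i,s,j)\le0.\qquad\square
$$

*Proof of Theorem 1(a) and (b).* Part (a) is a special case of Lemma 2. In a totally monotone matrix, the rightmost minimum of a row continues to beat every column to its left in all later rows. Rightmost minima therefore never move left. Applying this to the chain $(i,j),(i,j+1),(i+1,j+1)$ gives (b). $\square$

## 3. Static and Online Algorithms

Column $t$ of $L^i$ involves $B_{i,t-1}$, which for $t>i+1$ is the minimum of an earlier row of the same matrix. We therefore search a matrix whose columns become available gradually.

*Definition 5.* Suppose that the columns of a matrix with rows $1,\dots,m$ are divided, from left to right, into $m$ nonempty consecutive *batches*. The *answer* for row $k$ is the column containing its rightmost minimum among the first $k$ batches.

**Lemma 3.** *The answers for a totally monotone $m\times N$ matrix can be output in order in $O(N)$ total time, counting each inspection of an entry as one operation. The step that outputs answer $k$ inspects only entries that lie both in the first $k$ batches and in rows $k,\dots,m$.*

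*Proof.* We use induction on $m$. Any row number greater than $m$ will mean row $m$.

The procedure keeps a position $b$, initially 1, and a stack of columns $S_1<\dots<S_h$, initially empty. Here $h$ always denotes the current height. If $m\ge2$, the procedure also keeps a recursive copy of itself, called the *helper*. The helper works on the $\lfloor m/2\rfloor$ rows $3,5,\dots,2\lfloor m/2\rfloor+1$, and its batches will be $\{S_1,S_2\},\{S_3,S_4\},\dots$. Step $k$ is as follows.

1. For each column $t$ of batch $k$, from left to right: pop $S_h$ as long as $h\ge k$ and $t$ beats $S_h$ in row $h$, and then push $t$.
2. Set $a\leftarrow b$. If $k$ is even, run the helper's next step on the batch $\{S_{k-1},S_k\}$, and set $b$ to the stack position of its answer.
3. Output the rightmost minimum of row $k$ among $S_a,\dots,S_b$ and $S_k$.

Since batches are nonempty, line 1 ends with $h\ge k$, and $S_1,\dots,S_k$ never change afterward. The helper thus works on a fixed submatrix, and the induction hypothesis applies to it. All three lines obey the restriction on inspected entries.

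*The answer for row $k$ is among $S_1,\dots,S_k$.* A column pushed to position $p$ is not the answer for any row before $p$. Indeed, either it belongs to batch $p$, or it failed to beat $S_{p-1}$ in row $p-1$ and hence fails in every earlier row.

If that column is later popped, then a column from the first $p$ batches beats it in row $p$, and hence in every later row. So a popped column is never an answer. The answer for row $k$ is therefore on the stack, at a position at most $k$.

*Line 3 finds this answer.* This is clear for $k=1$, so let $k\ge2$. Either $a=1$, or $S_a$ is the helper's answer for some row numbered at most $k$. Thus $S_a$ beats $S_1,\dots,S_{a-1}$ from row $k$ onward. This excludes the positions below $a$, and also shows that $a\le b$.

Let $e$ be the even number in $\{k-1,k\}$. Then $S_b$ is the rightmost minimum among $S_1,\dots,S_e$ in row $e+1\ge k$. No $S_p$ with $b<p<k$ beats $S_b$ in that row, so none does in row $k$. Only the positions examined in line 3 remain.

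*Running time.* Each column is pushed once and popped at most once. The scans in line 3 have total length at most $\sum_k(b-a+2)\le3m$, since the differences $b-a$ telescope. The work outside the helper is therefore $O(N+m)$. Each recursive copy stores the original numbers of its rows and columns, so it reaches an entry in constant time. The helper has at most $m/2$ rows and $m$ columns. As $m\le N$, the total time is $O(N+m+m/2+\cdots)=O(N)$. $\square$

*Proof of Theorem 1(c).* The two values of $B$ in $F(i,t,i+d)$ belong to intervals of length less than $d$, so they are already known. Apply Lemma 3 to $D^d$, with columns $0,\dots,d$ as the first batch and each remaining column as its own batch. All finite entries of the $k$th row lie in the first $k$ batches, so the answers locate the row-minima. $\square$

*Proof of Theorem 2.* Delete columns $0,\dots,i$ of $L^i$, which have no finite entries. Apply Lemma 3 with each of the remaining $n-i$ columns as its own batch. Again the answers locate the row-minima. The step for row $(i,j)$ inspects only entries

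$$
F(i,t,j')=w(i,j')+B_{i,t-1}+B_{t,j'}\qquad(i<t\le j\le j').
$$

The value $B_{t,j'}$ is given, because $t>i$. The value $B_{i,t-1}$ is either $B_{i,i}=0$ or a row-minimum found in an earlier step. Each inspection thus takes constant time, and the total is $O(n-i)$.

For $R^j$, reflect the indices. The function $w^*(i,j)=w(n-j,n-i)$ satisfies both hypotheses. By (1), its table is $B^*_{i,j}=B_{n-j,n-i}$, with split point $t$ corresponding to $n+1-t$. Column $j$ of $B$ is row $n-j$ of $B^*$, and the earlier columns of $B$ are the later rows of $B^*$. The first part computes this row in $O(j)$ time.

Finally, after an insertion, number the indices $0,\dots,n$. The new values are the row-minima of $L^0$ or of $R^n$, together with one zero on the diagonal. Store them in a new array, so that no old entry moves. The directory of these arrays can be rebuilt in $O(n)$ time. $\square$

The procedure returns an optimal split point with each value, so it also maintains an optimal binary search tree.

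## 4. Further Applications

The same proof allows the cost to depend on the split point, as in Borchers and Gupta [1994].

**Corollary 1.** *Let $W$ be a submodular function on $T$ that can be evaluated in constant time. Suppose that $W(i,t,j)$ does not decrease when $[i,j]$ is enlarged with $t$ fixed. Then the conclusions of Theorems 1 and 2 hold for*

$$
B_{i,i}=0,\qquad F(i,t,j)=W(i,t,j)+B_{i,t-1}+B_{t,j},\qquad B_{i,j}=\min_{i<t\le j}F(i,t,j).
$$

*Proof.* Only the base case of Lemma 1 changes. We have $W(i,i+1,i+2)\ge B_{i,i+1}$ and $W(i,i+2,i+2)\ge B_{i+1,i+2}$. Either split of $[i,i+2]$ therefore costs at least $B_{i,i+1}+B_{i+1,i+2}$, which says that $\delta(i,i+1)\ge0$. Reflection exchanges $\wedge$ with $\vee$ and preserves inclusion, so it preserves the hypotheses on $W$. $\square$

For example, take points $(X_i,Y_i)$ with $X_i$ increasing and $Y_i$ decreasing. The recurrence of Rao et al. [1992] for their minimum rectilinear Steiner arborescence has

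$$
W(i,t,j)=X_t-X_i+Y_{t-1}-Y_j.
$$

This grows with $[i,j]$, and as a sum of one-variable functions it satisfies (2) with equality. We recover the $O(n)$ bound of Bein et al. for adding a point at either end.

Bein et al. also apply their method to the systems of several coupled tables studied by Wachs [1989] and by Borchers and Gupta. Those applications lie outside the main theorem, and we do not reprove them.
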